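\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}

\title{Extremes of Variable-Order Mat\'ern Fields\\ at the Existence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mat\'ern field of variable order $m$ on the torus $\TT^d$ is a continuous function where $m>d/2$ and only a distribution where $m<d/2$. We determine how it blows up at the interface $\Sigma=\{m=d/2\}$, assuming that $m$ is smooth and $\nabla m\neq0$ on $\Sigma$. For $d\geq2$ the maximum over $\{m\geq d/2+t\}$, centred deterministically, converges in law as $t\downarrow0$ to a randomly shifted Gumbel variable. We compute the centring up to a bounded error; it has four divergent terms. Conditionally on the field, the highest peaks converge to a Poisson process on $\Sigma$. Its spatial intensity is the critical Gaussian multiplicative chaos of the interface, weighted by $|\nabla m|^{-\theta}$, where $\theta=2\sqrt{d(d-1)}-2(d-1)$. The proof rests on a Liouville theorem that classifies the subsequential limits. For $d=1$ we obtain a different limit law, with fluctuations of order $\sqrt{\log(1/t)}$.
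\end{abstract}

\section{Introduction}

Spatial data are often smoother in some places than in others. Gaussian models with this feature include multifractional and elliptic processes \cite{pl,bjr}, generalized fields of variable order \cite{raa}, and Whittle--Mat\'ern fields of variable smoothness \cite{ruz}. Escobar \cite{esc} constructs a Mat\'ern field $u$ on $\TT^d$ for an arbitrary smooth order function $m$, and shows that its existence threshold is local. With $H=m-d/2$, the field has H\"older exponent $H(x)$ where $H>0$ and is not a function where $H<0$.

A single realisation can therefore pass from one regime to the other across the interface $\Sigma=\{H=0\}$. The regularity theory of \cite{esc} concerns sets that stay away from $\Sigma$. We ask how the function breaks down as $\Sigma$ is approached: how high its peaks are, how they fluctuate, and where they occur. We assume throughout that the crossing is transversal, that is, $\nabla m\ne0$ on $\Sigma$.

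Our main result answers these questions for $d\geq2$. Put $\beta=\sqrt{2d}$, $\gamma=\sqrt{2(d-1)}$ and $\sigma^2=|S^{d-1}|/(2\pi)^d$, and let $-\mathsf a=-2.338\ldots$ be the largest zero of the Airy function. The maximum of $u/\sigma$ over $\{H\geq t\}$ converges in law after subtraction of a deterministic
\begin{equation}\label{eq:centring}
 b_t=\frac{\beta}{t}-\frac{\mathsf a}{(2\beta t)^{1/3}}
 -2(\beta-\gamma)\log\frac1t-\frac{3}{2\gamma}\log\log\frac1t+O(1).
\end{equation}
Given the field, the positions and centred heights of the peaks are asymptotically Poisson on $\Sigma\times\RR$, with intensity
\[
 |\nabla m(x)|^{-\theta}\,\mu_u(dx)\;\gamma e^{-\gamma z}\,dz,
 \qquad \theta=\gamma(\beta-\gamma).
\]
Here $\mu_u$ is the critical Gaussian multiplicative chaos that $u$ induces on $\Sigma$. The leading terms of the height thus depend on the dimension of the torus, and the fluctuations on the dimension of the interface. The slope of the order function enters through an irrational exponent that involves both; for $d=2$ it is $2\sqrt2-2$. On the circle the interface is finite, and the fluctuations are no longer of order one.

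Extremes of multifractional processes have been studied at high levels, with the Hurst function bounded away from zero \cite{dk}. For a constant Hurst index tending to zero, see \cite{nr,hn} on log-correlated limits and their chaos, and \cite{bmnz,note} on expected maxima. The limit laws closest to ours concern log-correlated fields \cite{mad,drz,bl} and models whose variance changes with scale \cite{mz,mal,fh,xie}. In particular, Maillard and Zeitouni \cite{mz} found an Airy correction and a randomly shifted Gumbel limit for branching Brownian motion with decreasing variance. Their centring, like ours, is explicit up to $O(1)$. In those models the variance profile is the same at every point. Here it depends on the point, and this drives the peaks onto a curved set of lower dimension. To our knowledge, the resulting limit law and the weight $|\nabla m|^{-\theta}$ are new.

Several of our tools are borrowed. The barrier estimates follow \cite{bra,aid}, the construction of the chaos follows \cite{drsv,jsw,lac}, and Lemma~\ref{lem:cell} is an analogue of the tail estimates of \cite{mz}. The dominance of coarse scales in the fluctuations is an instance of freezing \cite{mrv}. Classifying subsequential limits is also the strategy of \cite{bl}, and has a counterpart for reaction--diffusion fronts \cite{bh}. We carry it out on the mean measure of the limit. This requires no exact tail asymptotics for the maximum and no flatness of $\Sigma$.

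Section~\ref{sec:prelim} introduces a reference field with independent scales and the chaos on $\Sigma$. Section~\ref{sec:height} locates the maximum. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:circle} treats the circle. The appendix holds the martingale and barrier estimates.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the variable-order field}

Let $\TT^d=\RR^d/\ZZ^d$, with flat distance $|x-y|$. Fix $\kappa>0$ and $m\in C^\infty(\TT^d;\RR)$. Let $\lambda(k)=(\kappa^2+4\pi^2|k|^2)^{1/2}$, and let $W$ be real Gaussian white noise. The variable-order Mat\'ern field is
\[
 u(x)=\sum_{k\in\ZZ^d}\lambda(k)^{-m(x)}\,\hat W(k)\,e^{2\pi ik\cdot x}.
\]
On $\{H>0\}$, where $H=m-d/2$, we use its continuous version \cite[Theorem~4.5]{esc}. There $u/\sigma$ has covariance $\mathcal C(H(x)+H(y),x-y)$, with
\[
 \mathcal C(\nu,z)=\sigma^{-2}\sum_k\lambda(k)^{-d-\nu}e^{2\pi ik\cdot z}.
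\]
Our standing assumption is
\begin{equation}\label{eq:T}
 \Sigma=\{H=0\}\neq\emptyset,\qquad \nabla m\neq0\ \text{ on }\Sigma. \tag{T}
\end{equation}
Write $n=d-1$, so that $\gamma^2=2n$, and let $S$ be surface measure on $\Sigma$. Statements involving $\gamma$ assume $d\geq2$. We set
\begin{gather*}
 U_t=\{H\geq t\},\qquad \Omega_t=\{t\leq H\leq t+t^{3/2}\},\qquad L=2\log(1/t),\\
 \ell(h)=\frac\beta h-\frac{\mathsf a}{(2\beta h)^{1/3}},\qquad
 \omega_T=\gamma T-\frac3{2\gamma}\log T,\qquad
 b^0_t=\ell(t)-\beta L+\omega_L .
\end{gather*}
Thus \eqref{eq:centring} says that $b_t=b_t^0+O(1)$. The positive constants $c,C$ may vary between occurrences.

We often use Slepian's inequality. If two centred Gaussian families have the same variances, the one with smaller covariances has the stochastically larger maximum. This remains true when the same deterministic function is added to both.

\subsection{A reference field with independent scales}

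Fix a smooth, radial, positive definite function $\rho$ on $\RR^d$. We require it to be nonincreasing in the radius and supported in $\{|x|\leq1/4\}$, with $\rho(0)=1$. The normalised convolution square of a radially decreasing bump will do. Let $B$ be the continuous centred Gaussian field on $[0,\infty)\times\TT^d$ with
\[
 \E B_s(x)B_r(y)=\int_0^{s\wedge r}\rho(e^v|x-y|)\,dv,
\]
and let $\calF_s=\sigma(B_r:r\leq s)$. Each $B_\cdot(x)$ is a standard Brownian motion. The increments after time $s$ are independent of $\calF_s$, and are independent on sets at mutual distance at least $e^{-s}$.

We have $\E(B_s(x)-B_s(y))^2\leq Ce^{2s}|x-y|^2$. By the Dudley and Borell inequalities, the oscillation of $B_s-B_r$, $r\le s$, over a set of diameter $O(e^{-s})$ has uniformly Gaussian tails. The same inequalities, L\'evy's maximal inequality and a union bound over cubes of side $e^{-T}$ give
\begin{equation}\label{eq:crude}
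 \sup_{s\leq T}\bigl(\|B_s\|_\infty+e^{-T}\|\nabla B_s\|_\infty\bigr)=O(T)
 \qquad\text{a.s.\ as }T\to\infty .
\end{equation}
On $\{H>0\}$ define
\[
 X_s=\int_0^se^{-Hr}\,dB_r=e^{-Hs}B_s+H\int_0^se^{-Hr}B_r\,dr,\qquad
 X=X_\infty,\qquad X^{(s)}=e^{Hs}(X-X_s).
\]
By \eqref{eq:crude}, $X_s\to X$ locally uniformly. The field $X^{(s)}$ is independent of $\calF_s$. Its covariance is $K(H(x)+H(y),e^s|x-y|)$, where
\[
 K(\nu,r)=\int_0^\infty e^{-\nu s}\rho(e^sr)\,ds
\]
is nonincreasing in $r$. Put $\Theta(\nu,r)=1-\nu K(\nu,r)$. Integrating the bounds $\one\{e^sr\geq1\}\leq1-\rho(e^sr)\leq1\wedge Ce^{2s}r^2$ against $\nu e^{-\nu s}ds$ gives
\begin{equation}\label{eq:Theta}
 (r\wedge1)^\nu\leq\Theta(\nu,r)\leq(Cr\wedge1)^\nu,\qquad 0<\nu\leq1 .
\end{equation}

\begin{lemma}[Comparison of covariances]\label{lem:cov}
For $0\leq\nu\leq1$,
\[
 \mathcal C(\nu,z)=\chi(\nu)K(\nu,|z|)+g(\nu,z),
\]
as distributions when $\nu=0$. Here $\chi$ is smooth, $\chi(0)=1$, and $|\hat g(\nu,k)|+|\partial_\nu\hat g(\nu,k)|\leq C(1+|k|)^{-d-3/2}$. In particular $g$, $\nabla_zg$, $\partial_\nu g$ and $\partial_\nu\nabla_zg$ are bounded.
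\end{lemma}

\begin{proof}
For $k\neq0$ the Fourier coefficient of $K(\nu,|\cdot|)$ is $|k|^{-d-\nu}\int_0^{|k|}v^{d+\nu-1}\hat\rho(v)\,dv$. Define
\[
 1/\chi(\nu)=\sigma^2(2\pi)^{d+\nu}\int_0^\infty v^{d+\nu-1}\hat\rho(v)\,dv .
\]
Then $1/\chi(0)=\rho(0)=1$. The bound follows because $\hat\rho$ decreases rapidly and $\lambda(k)=2\pi|k|(1+O(|k|^{-2}))$. Differentiating in $\nu$ costs only a logarithm.
\end{proof}

\subsection{Critical chaos on the interface}

For $x\in\Sigma$ and $a>0$ put
\[
 B^*_s(x)=\sup_{r\geq s}\bigl(B_r(x)-B_s(x)-\gamma(r-s)\bigr),\qquad
 \calG_a=\Bigl\{\sup_\Sigma B_0^*<a\Bigr\}.
\]
Define measures on $\Sigma$ by
\[
 \Xi_s=e^{\gamma B_s-ns}S,\qquad
 D^a_s=(a+\gamma s-B_s)\,\one\{B_r<a+\gamma r\text{ for all }r\leq s\}\;\Xi_s .
\]
The next lemma is proved in Appendix~\ref{app:chaos}.

\begin{lemma}[The derivative martingale on $\Sigma$]\label{lem:chaos}\leavevmode
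\begin{enumerate}
\item[(i)] $\PP(\calG_a^c)\leq C(1+a)e^{-\gamma a}$.
\item[(ii)] Almost surely $D_s^a$ and $(\gamma s-B_s)\Xi_s$ converge weakly to finite measures $D^a\leq\mu$, and $D^a=\mu$ on $\calG_a$. For bounded Borel $f$ we have $\E[D^a(f)\mid\calF_s]=D^a_s(f)$; in particular $\E D^a=aS$.
\item[(iii)] If continuous functions $f_s$ converge uniformly to $f_\infty$, replacing $B_s$ by $B_s+f_s$ replaces $\mu$ by $e^{\gamma f_\infty}\mu$. Almost surely $\mu$ has support $\Sigma$.
\item[(iv)] Let $\mu^{(s)}=e^{ns-\gamma B_s}\mu$. For fixed $s\geq0$ and bounded Borel $f\geq0$,
\[
 1-\E\exp\bigl(-e^{-\gamma z}\mu^{(s)}(f)\bigr)=\bigl(S(f)+o(1)\bigr)ze^{-\gamma z},\qquad z\to\infty .
\]
\end{enumerate}
\end{lemma}

On $\Sigma$ the series defining $u/\sigma$ coincides with that of the log-correlated field $Y=\sigma^{-1}(\kappa^2-\Delta)^{-d/4}W$. Let $G_+$ and $G_-$ be continuous centred stationary Gaussian fields whose spectral measures are the positive and negative parts of $\hat g(0,\cdot)$. Take $G_-$ independent of $W$, and $G_+$ independent of $B$. By Lemma~\ref{lem:cov}, the random distributions $Y+G_-$ and $B_\infty+G_+$ have the same law. Coupling them frequency by frequency, we realise $(W,B,G_+,G_-)$ as a jointly Gaussian stationary family with
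\begin{equation}\label{eq:coupling}
 Y+G_-=B_\infty+G_+ .
\end{equation}

\begin{definition}[Interface chaos]\label{def:chaos}
The critical chaos of $u$ on $\Sigma$ is $\mu_u=e^{\gamma(G_+-G_-)}\mu$.
\end{definition}

This is the procedure of \cite{jsw}, applied on a hypersurface. Theorem~\ref{thm:main} shows that $\mu_u$ depends only on $u$, up to a deterministic constant factor.

\subsection{Poisson fields}

Let $\calU$ be the space of upper semicontinuous functions $f:\TT^d\to[-\infty,\infty)$. We metrise it by the Hausdorff distance between the compact sets $\{(x,y):0\leq y\leq e^{f(x)}\}$. A continuous function on a closed set is regarded as an element of $\calU$ by extending it by $-\infty$.

The sets $\{\max f\leq R\}$ are compact. The maps $f\mapsto\max f$ and $(f,\phi)\mapsto f+\phi$, for $\phi\in C(\TT^d)$, are continuous. So is $f\mapsto f+\log\varphi$ for continuous $\varphi\geq0$. The supremum of $f$ over an open set is lower semicontinuous in $f$, and over a closed set it is upper semicontinuous. The probabilities $\PP(\max(f+\phi)\leq0)$, $\phi\in C(\TT^d)$, determine the law of a random $f$.

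\begin{definition}[Poisson field]
Let $\Lambda$ be a finite non-atomic measure on $\Sigma$, and take a Poisson process of intensity $\Lambda(dx)\,\gamma e^{-\gamma z}dz$. The \emph{Poisson field with control $\Lambda$} is the random $\xi\in\calU$ with $\xi(x)=z$ for each point $(x,z)$ of the process, and $\xi=-\infty$ elsewhere. Equivalently,
\[
 \PP\bigl(\max(\xi+\phi)\leq0\bigr)=\exp\bigl(-\Lambda(e^{\gamma\phi})\bigr),\qquad\phi\in C(\TT^d).
\]
\end{definition}

Adding $\phi$ to a Poisson field multiplies its control by $e^{\gamma\phi}$.

\section{The Height of the Field near the Interface}\label{sec:height}

Raising $H$ from $t$ by $t^2$ lowers $\ell(H)$ by about $\beta$. The natural place to separate coarse from fine scales is therefore the length $e^{-L}=t^2$.

\begin{proposition}[A priori bounds]\label{prop:height}
Assume \eqref{eq:T}.
\begin{enumerate}
\item[(i)] For $d\geq1$, with probability tending to one as $t\downarrow0$, $u/\sigma\leq\ell(t)-\frac12t^{-1/2}$ on $U_t\setminus\Omega_t$.
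\item[(ii)] For $d\geq2$ there is $C$ such that, for all $s,z\geq0$ and all balls $O$ of radius $e^{-s}$,
\[
 \limsup_{t\downarrow0}\PP\Bigl(\sup_{O\cap\Omega_t}(X-X_s)>b^0_t-\gamma s+z\Bigr)\leq C(1+z)e^{-\gamma z}.
\]
\item[(iii)] For $d\geq2$ there is $C$ with $\liminf_{t\downarrow0}\PP(\max_{\Omega_t}X\geq b_t^0-C)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first check that Lemma~\ref{lem:cell}(i) applies. Let $Z=X^{(s)}$, or let $Z=u/\sigma$ and $s=0$. On $\{h\leq H\leq2h\}$, with $h$ small, the covariance formulas and Lemma~\ref{lem:cov} give $\Var Z\leq1/(2h)+C$ and
\[
 1-\Corr(Z(x),Z(y))\leq(1+Ch)\,\Theta\bigl(H(x)+H(y),e^s|x-y|\bigr)+C|x-y|/h .
\]
The last term accounts for $g$ and for the change in variance between $x$ and $y$. Suppose that $e^s\leq Ch^{-2}$ and that $x,y$ lie in a cube of side $\delta\asymp h^2$. By \eqref{eq:Theta} the right side is then at most $(1+Ch)(|x-y|/\delta)^{2h}$, as required.

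(i) Fix a small $h_0$. The field is bounded on $\{H\geq h_0\}$. Cover the rest of $U_t\setminus\Omega_t$ by the layers $\{h\leq H\leq2h\}$ with $h=2^i(t+t^{3/2})\leq h_0$, and cover each layer by $O(t^{-2d})$ cubes of side $h^2$. For these $h$ we have $\ell(h)\leq\ell(t)-t^{-1/2}$. Now apply Lemma~\ref{lem:cell}(i) with $z=t^{-1/4}$ and take a union bound.

(ii) Uniformly on $\Omega_t$ we have $e^{-HL}\ell(t)=\ell(t)-\beta L+o(1)$. By \eqref{eq:crude} we also have $X_r-B_r=O(tL^2)$ there for $r\leq L$. Hence, almost surely and uniformly on $\Omega_t$,
\begin{equation}\label{eq:split}
 X-X_s-\ell(t)+\beta L=B_L-B_s+e^{-HL}\bigl(X^{(L)}-\ell(t)\bigr)+o(1).
\end{equation}
Let $h_j=t+jt^2$ and $V_j=O\cap\Omega_t\cap\{h_j\leq H\leq h_{j+1}\}$. By \eqref{eq:T}, $V_j$ lies within $Ce^{-L}$ of a level set of $H$, and these level sets are uniformly smooth. So $V_j$ satisfies the covering hypothesis of Lemma~\ref{lem:marked} with $T=L$, uniformly in $s,O,j,t$.

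For each cube $Q$ of the last generation in that lemma, put
\[
 \eta_Q=\Bigl(\sup_{Q\cap V_j}X^{(L)}-\ell(h_j)\Bigr)_+ .
\]
These marks are independent of $\calF_L$. By Lemma~\ref{lem:cell}(i) they have exponential tails of some rate $\beta'\in(\gamma,\beta)$. Since $\ell(h_j)\leq\ell(t)-j$ and $\frac12\leq e^{-HL}\leq1$,
\begin{equation}\label{eq:layer}
 e^{-HL}\bigl(X^{(L)}-\ell(t)\bigr)\leq\eta_Q-j/2\qquad\text{on }Q\cap V_j .
\end{equation}
Also $\omega_L-\gamma s=\omega_{L-s}+o(1)$. We may assume $z\geq1$. Apply Lemma~\ref{lem:marked} at level $z-1+j/2$ and sum over $j$.

(iii) Let $I=\{1,\dots,\lfloor ce^L\rfloor\}^n$ with $c$ small. By \eqref{eq:T} we can choose points $x_v$, $v\in I$, on $\{H=t+\|\nabla H\|_\infty t^2\}$ with $|x_v-x_{v'}|\geq3e^{-L}|v-v'|$. Let $y_v$ maximise $X^{(L)}$ on the closed ball of radius $e^{-L}$ about $x_v$. By Lemma~\ref{lem:cell}(ii), each $v$ belongs to
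\[
 I'=\{v:X^{(L)}(y_v)\geq\ell(t)-C\}
\]
with probability at least some $c_1>0$.

The points $p_v=e^{-L}(v,0)$ satisfy $|p_v-p_{v'}|\leq|y_v-y_{v'}|$. Conditionally on $X^{(L)}$, Slepian's inequality shows that $\max_{I'}B_L(y_v)$ dominates $\max_{I'}B_L(p_v)$ stochastically.

We use the following case of \cite[Theorem~1.2]{drz}. If a centred Gaussian field on $\{1,\dots,N\}^n$ has covariance $\log N-\log_+|v-v'|+O(1)$ uniformly, then its maximum minus $\omega_{\log N}$ is tight. This applies to $B_L(p_v)$, whose maximum is therefore at least $\omega_L-C$ with probability at least $1/2$. That field is independent of $I'$, so its maximiser lies in $I'$ with conditional probability at least $c_1$. Now use \eqref{eq:split} with $s=0$.
\end{proof}

\section{The Limit Law and the Location of the Peaks}\label{sec:main}

\subsection{The main theorem}

\begin{theorem}[Extremes at the threshold]\label{thm:main}
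Let $d\geq2$ and let $m\in C^\infty(\TT^d;\RR)$ satisfy \eqref{eq:T}. Put
\[
 \Lambda_u=|\nabla m|^{-\theta}\mu_u,\qquad \theta=2\sqrt{d(d-1)}-2(d-1).
\]
There is a deterministic $b_t$ of the form \eqref{eq:centring} such that the following hold.
\begin{enumerate}
\item[(i)] \textup{(The measure.)} Almost surely $\Lambda_u$ is finite, has no atoms, and has support $\Sigma$. For each $\delta>0$ it is a measurable function of $u|_{\{0<H<\delta\}}$. The choices made in Section~\ref{sec:prelim} change it only by a deterministic constant factor.
\item[(ii)] \textup{(The peaks.)} As $t\downarrow0$, the function $(u/\sigma-b_t)|_{U_t}$ converges in law in $\calU$, jointly with $W$. Given $W$, the limit is the Poisson field with control $\Lambda_u$.
\item[(iii)] \textup{(The maximum.)} If $x_t$ maximises $u$ on $U_t$, then, jointly with $W$,
\[
 \bigl(x_t,\ u(x_t)/\sigma-b_t\bigr)\ \Longrightarrow\
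 \bigl(x_*,\ \gamma^{-1}(\mathsf G+\log\Lambda_u(\Sigma))\bigr).
\]
Given $W$, the point $x_*$ has law $\Lambda_u/\Lambda_u(\Sigma)$ and $\mathsf G$ is an independent standard Gumbel variable.
\end{enumerate}
\end{theorem}

We classify the possible limits for the reference field, identify the weight, and then return to $u$.

\subsection{A Liouville theorem for the limit}

\begin{theorem}[Classification of limits]\label{thm:liouville}
Let $d\geq2$ and assume \eqref{eq:T}. Let $\xi$ be a random element of $\calU$, defined jointly with $B$ and equal to $-\infty$ off $\Sigma$. Put $\xi^s=\xi-B_s+\gamma s$. Suppose that for every $s\geq0$:
\begin{enumerate}
\item[(a)] the pair $(\xi^s,(B_r-B_s)_{r\geq s})$ is independent of $\calF_s$;
\item[(b)] the restrictions of $\xi^s$ to closed sets at mutual distance greater than $e^{-s}$ are independent;
\item[(c)] $\PP(\sup_O\xi^s>z)\leq C(1+z_+)e^{-\gamma z}$ for all $z\in\RR$ and all open balls $O$ of radius $e^{-s}$, with $C$ independent of $s$.
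\end{enumerate}
Then there is a deterministic bounded Borel function $\cc\geq0$ on $\Sigma$ such that $\cc\mu$ has no atoms and, given $B$, $\xi$ is the Poisson field with control $\cc\mu$.
\end{theorem}

\begin{proof}
\emph{Step 1: a first moment bound.} For Borel $E\subseteq\Sigma$, $a>0$ and $z\in\RR$, let
\[
 N_s(E;a,z)=\#\{x\in E:\ \xi^s(x)>z,\ B^*_s(x)<a\}.
\]
We claim that
\begin{equation}\label{eq:first}
 \E N_s(E;a,z)\leq Ce^{ns}S(E)\,(1+a)\,e^{-\gamma z}.
\end{equation}
By inner regularity it suffices to treat closed $E$. Let $r$ be a large integer and $T=s+2r$. The set $E$ meets at most $Ce^{nT}(S(E)+o(1))$ cubes $Q$ of a grid of side $e^{-T}$. For such a cube, fix $x_Q\in Q$ and put
\[
 R_v=\gamma v-(B_{s+v}-B_s)(x_Q),\qquad
 O_Q=\sup_Q(B_T-B_{s+r})-(B_T-B_{s+r})(x_Q).
\]
By \eqref{eq:crude}, almost surely for all large $r$, the fields $B_{s+v}-B_s$ with $v\leq r$ oscillate by at most $1$ on every $Q$. A cube containing a counted point then satisfies
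\begin{equation}\label{eq:cube}
 \min_{v\leq r}R_v\geq-a-1,\qquad \sup_Q\xi^T>z+R_{2r}-1-O_Q .
\end{equation}
Call the first of these events $\mathcal B$, and let $\tilde\PP$ have density $e^{-\gamma R_{2r}+2nr}$. By (a) and (c), the probability of \eqref{eq:cube} is at most
\[
 Ce^{-2nr-\gamma z}\,\tilde\E\bigl[(1+|z|+|R_{2r}|)\,e^{\gamma O_Q};\ \mathcal B\bigr].
\]
Under $\tilde\PP$ the process $R$ is a standard Brownian motion. Hence
\[
 \tilde\PP(\mathcal B)\leq C(1+a)r^{-1/2},\qquad \tilde\E[|R_r|;\mathcal B]\leq2(1+a).
\]
The pair $(R_{2r}-R_r,O_Q)$ is independent of $(R_v)_{v\leq r}$. The drift created by the change of measure is largest at $x_Q$, so $O_Q$ still has uniformly Gaussian tails. By Cauchy--Schwarz, $\tilde\E[|R_{2r}-R_r|e^{\gamma O_Q}]\leq C\sqrt r$. The expectation above is therefore at most $C(1+a)(1+|z|r^{-1/2})$.

Distinct points eventually lie in distinct cubes. Summing over $Q$ and applying Fatou's lemma proves \eqref{eq:first}. In view of Lemma~\ref{lem:chaos}(i), the set $\{\xi>z\}$ is almost surely finite for every $z$.

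\emph{Step 2: the mean measure solves a heat equation.} Let $s\geq0$ and $r\geq1$ be integers. By \eqref{eq:first}, the mean measure of the marked points $(x,B_s^*(x),\xi^s(x))$ can be disintegrated over $S$:
\[
 \E N_s(E;a,z)=e^{ns}\int_E\iota_s(x;a,z)\,S(dx),\qquad
 0\leq\iota_s(x;a,z)\leq C(1+a)e^{-\gamma z}.
\]
Now write $R_v=a+\gamma v-(B_{s+v}-B_s)(x)$. A point $x\in E$ is counted by $N_s(E;a,z)$ exactly when
\[
 \min_{v\leq r}R_v>0,\qquad B^*_{s+r}(x)<R_r,\qquad \xi^{s+r}(x)>R_r+z-a .
\]
The marked points at time $s+r$ are independent of $\calF_{s+r}$. Therefore
\begin{equation}\label{eq:campbell}
 \E[N_s(E;a,z)\mid\calF_{s+r}]
 =e^{n(s+r)}\int_E\one\Bigl\{\min_{v\leq r}R_v>0\Bigr\}\,
 \iota_{s+r}(x;R_r,R_r+z-a)\,S(dx).
\end{equation}
Taking expectations gives an identity between densities. Outside one null set of $x$ it holds for all rational $(a,z)$, and hence for all $(a,z)$ by monotone convergence.

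Fix such an $x$ and fix $w\in\RR$. Put $J_s(y)=e^{\gamma(y+w)}\iota_s(x;y,y+w)$. By Girsanov's theorem the identity becomes
\begin{equation}\label{eq:heat}
 J_s(a)=\int_0^\infty p_r(a,y)J_{s+r}(y)\,dy,\qquad 0\leq J_s(y)\leq C(1+y),
\end{equation}
where
\[
 p_r(a,y)=\sqrt{\frac2{\pi r}}\;e^{-(a^2+y^2)/(2r)}\sinh\frac{ay}r
\]
is the heat kernel killed at $0$. The substitution $y=v\sqrt r$ and dominated convergence show that
\[
 \int_0^\infty\bigl|a^{-1}p_r(a,y)-p_r(1,y)\bigr|\,(1+y)\,dy\longrightarrow0\qquad(r\to\infty).
\]
Thus $J_s(a)=aJ_s(1)$. Since $\int_0^\infty p_r(a,y)\,y\,dy=a$, equation \eqref{eq:heat} also shows that $J_s(1)$ does not depend on $s$. Call this bounded quantity $\cc(x,w)$.

\emph{Step 3: the conditional mean measure.} With $s=0$, equation \eqref{eq:campbell} now reads
\[
 \E[N_0(E;a,z)\mid\calF_r]=e^{-\gamma z}\int_E\cc(x,z-a)\,D^a_r(dx).
\]
Let $r\to\infty$ and restrict to the $B$-measurable event $\calG_a$. Lemma~\ref{lem:chaos}(ii) gives
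\begin{equation}\label{eq:mean}
 \E\bigl[\#\{x\in E:\xi(x)>z\}\mid B\bigr]=e^{-\gamma z}\int_E\cc(x,z-a)\,\mu(dx)\qquad\text{on }\calG_a .
\end{equation}
The left side does not involve $a$. Compare $a=z-w$ with $a=z$, and let $z\to\infty$. This gives $\int_E\cc(\cdot,w)\,d\mu=\int_E\cc(\cdot,0)\,d\mu$ almost surely, for each $E$. Because $\E\mu\geq S$, it follows that $\cc(\cdot,w)=\cc(\cdot,0)=:\cc$ almost everywhere.

By \eqref{eq:mean}, the points $(x,\xi(x))$ have conditional mean measure $\cc\mu\otimes\gamma e^{-\gamma z}dz$. At most one of these points lies over any given $x$. Hence $e^{-\gamma z}(\cc\mu)(\{x\})\leq1$ for all $x$ and $z$. Letting $z\to-\infty$ shows that $\cc\mu$ has no atoms.

\emph{Step 4: independence.} By (a) and (b), the restrictions of $\xi$ to finitely many disjoint closed sets are independent given $\calF_s$, for all large $s$. By martingale convergence they are independent given $B$. Exhaustion by closed sets extends this to a partition into half-open dyadic cubes $Q$.

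Fix $\phi\in C(\TT^d)$, and let $\pi_Q$ be the conditional probability that $\xi+\phi>0$ somewhere in $Q$. As the mesh tends to zero, $\sum_Q\pi_Q$ increases to the conditional mean number of such points, which is $\mu(\cc e^{\gamma\phi})$. Also $\max_Q\pi_Q\to0$, since there are no atoms. Therefore
\[
 \PP\bigl(\max(\xi+\phi)\leq0\mid B\bigr)=\lim\prod_Q(1-\pi_Q)=\exp\bigl(-\mu(\cc e^{\gamma\phi})\bigr).\qedhere
\]
\end{proof}

\subsection{The gradient weight}

\begin{proposition}[Limit for the reference field]\label{prop:ref}
Let $d\geq2$ and assume \eqref{eq:T}. There is a deterministic $b_t'=b_t^0+O(1)$ such that $(X-b_t')|_{\Omega_t}$ converges in law in $\calU$, jointly with $B$. Given $B$, the limit is the Poisson field with control $\Lambda=|\nabla m|^{-\theta}\mu$.
\end{proposition}

\begin{proof}
The family $\xi_t=(X-b_t^0)|_{\Omega_t}$ is tight as $t\downarrow0$, by Proposition~\ref{prop:height}(ii). Suppose that $(B,\xi_t)\Rightarrow(B,\xi)$ along a sequence. Then $\xi=-\infty$ off $\Sigma$.

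Since $X_s-B_s\to0$ uniformly on $\Omega_t$, the function $\xi^s$ is the limit of $(X-X_s-b_t^0+\gamma s)|_{\Omega_t}$. These fields have the independence properties (a) and (b) of Theorem~\ref{thm:liouville}. Both properties pass to the limit; for (b), add logarithms of continuous cutoffs. Property (c) follows from Proposition~\ref{prop:height}(ii) and lower semicontinuity. So, given $B$, $\xi$ is a Poisson field with control $\cc\mu$ for some $\cc$.

To identify $\cc$, note that $(e^{Hs}-1)b_t^0\to\beta s$ uniformly on $\Omega_t$. Hence $(X^{(s)}-b_t^0)|_{\Omega_t}$ converges to $\xi-B_s+\beta s$. Given $B$, this is a Poisson field with control
\begin{equation}\label{eq:control}
 e^{(\gamma\beta-n)s}\,\cc\,\mu^{(s)} .
\end{equation}

Let $x_1,x_2\in\Sigma$ be Lebesgue points of $\cc$, and let $g_i=|\nabla m(x_i)|$. Let $P_i$ be the orthogonal projection onto $T_{x_i}\Sigma$, identified isometrically with $\RR^n$. The chart
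\[
 \Psi_i(x)=\bigl(g_iP_i(x-x_i),\,H(x)\bigr)
\]
has derivative at $x_i$ equal to $g_i$ times an orthogonal map. So $\Phi=\Psi_2^{-1}\circ\Psi_1$ preserves $H$, and $D\Phi(x_1)$ is a similarity of ratio $g_1/g_2$.

Given $\epsilon>0$, choose $s_1,s_2\geq0$ with $e^{s_2-s_1}=e^\epsilon g_2/g_1$. On every sufficiently small ball $O$ about $x_1$,
\[
 e^{s_2}|\Phi(x)-\Phi(y)|\geq e^{s_1}|x-y| .
\]
Thus $X^{(s_2)}\circ\Phi$ has the same variances as $X^{(s_1)}$ on $O\cap\Omega_t$, and smaller covariances. By Slepian's inequality,
\[
 \PP\Bigl(\sup_{O\cap\Omega_t}X^{(s_1)}>b_t^0+z\Bigr)
 \leq\PP\Bigl(\max_{\overline{\Phi(O)}\cap\Omega_t}X^{(s_2)}\geq b_t^0+z\Bigr).
\]
Pass to the limit by the portmanteau theorem. Then let $z\to\infty$, using \eqref{eq:control} and Lemma~\ref{lem:chaos}(iv). This yields
\[
 \int_{O\cap\Sigma}\cc\,dS\leq\bigl(e^\epsilon g_2/g_1\bigr)^{\gamma\beta-n}
 \int_{\overline{\Phi(O)}\cap\Sigma}\cc\,dS .
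\]
As $O$ shrinks, the area of the second domain divided by that of the first tends to $(g_1/g_2)^n$. Since $\gamma\beta-2n=\theta$, letting $\epsilon\downarrow0$ gives $\cc(x_1)g_1^\theta\leq\cc(x_2)g_2^\theta$. By symmetry, $\cc=c_*|\nabla m|^{-\theta}$ almost everywhere, for a finite constant $c_*$. Proposition~\ref{prop:height}(iii) forces $c_*>0$.

Only $c_*$ can depend on the sequence. Let $p=\E e^{-\Lambda(\Sigma)}\in(0,1)$, and let $b_t'$ be a $p$-quantile of $\max_{\Omega_t}X$. The distribution function of $\max\xi$ is $z\mapsto\E\exp(-c_*e^{-\gamma z}\Lambda(\Sigma))$, which is continuous and strictly increasing. Hence $b_t'-b_t^0\to\gamma^{-1}\log c_*$ along our sequence, and the field centred at $b_t'$ has limiting control $\Lambda$. Every sequence has such a subsequence. This proves both the convergence and the boundedness of $b_t'-b_t^0$.
\end{proof}

\subsection{Return to the Mat\'ern field}

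\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Comparison with the reference field.} Let $\alpha=\chi'(0)$ and fix $\epsilon>0$. On $\Omega_t$ put
\[
 Z=u/\sigma+G_-,\qquad Z_\pm=A_\pm X+G_+,\qquad A_\pm=\sqrt{1+2(\alpha\pm\epsilon)t}.
\]
For $x,y\in\Omega_t$ write $r=|x-y|$, $\nu=H(x)+H(y)=2t+O(t^{3/2})$ and $\Theta=\Theta(\nu,r)$. Define
\[
 v_\pm(\nu)=\frac{\chi(\nu)-A_\pm^2}{\nu}+g(\nu,0)-g(0,0).
\]
In this range of $\nu$ we have $v_\pm=\mp\epsilon+o(1)$ and $v_\pm'=O(1/t)$. By Lemma~\ref{lem:cov} and the bound $r\leq C\Theta$,
\begin{align*}
 \E Z(x)Z(y)-\E Z_\pm(x)Z_\pm(y)
 &=\frac{\chi(\nu)-A_\pm^2}{\nu}(1-\Theta)+g(\nu,x-y)-g(0,x-y)\\
 &=v_\pm(\nu)\pm(\epsilon+o(1))\,\Theta ,
\end{align*}
uniformly in $x$ and $y$.

To equalise the variances, put $e_\pm(x)=|v_\pm(2H(x))|^{1/2}=\sqrt\epsilon+o(1)$. By \eqref{eq:Theta},
\[
 \bigl|e_\pm(x)e_\pm(y)-|v_\pm(\nu)|\bigr|
 \leq C_\epsilon\min(t^{1/2},r/t)
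 \leq C_\epsilon\,t^{(1-3\nu)/2}r^\nu=o(\Theta).
\]
Let $\zeta$ be an independent standard normal variable. For small $t$, the field $Z+e_+\zeta$ has the same variances as $Z_+$ and larger covariances. The same is true of $Z_-+e_-\zeta$ relative to $Z$. So for every continuous $\phi$, with maxima over $\Omega_t$ and $\preceq$ denoting stochastic order,
\begin{equation}\label{eq:sandwich}
 \max(Z+e_+\zeta+\phi)\preceq\max(Z_++\phi),\qquad
 \max(Z_-+e_-\zeta+\phi)\preceq\max(Z+\phi).
\end{equation}

Set $b_t=b_t'+\alpha\beta$ and $\tilde\Lambda=e^{\gamma G_+}\Lambda$. We have $(A_\pm-1)b_t'\to(\alpha\pm\epsilon)\beta$. By Proposition~\ref{prop:ref}, $Z_\pm-b_t$ converges to a field that is conditionally Poisson with control $e^{\pm\epsilon\beta\gamma}\tilde\Lambda$. Letting $t\downarrow0$ and then $\epsilon\downarrow0$ in \eqref{eq:sandwich} gives
\begin{equation}\label{eq:law}
 \PP\Bigl(\max_{\Omega_t}(Z+\phi)\leq b_t\Bigr)\longrightarrow\E\exp\bigl(-\tilde\Lambda(e^{\gamma\phi})\bigr),\qquad\phi\in C(\TT^d).
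\end{equation}

\emph{Joint convergence.} Let $\Gamma$ be a real finite linear combination of Fourier coefficients of $W$, $G_\pm$ and the fields $B_s$. Put $\mathcal E=\exp(\Gamma-\frac12\E\Gamma^2)$. By the Cameron--Martin formula and stationarity, weighting by $\mathcal E$ shifts $Y$, $G_\pm$ and $B_s$ by trigonometric polynomials $f_Y$, $f_\pm$ and $f_s$. Here $f_s\to f_\infty$ uniformly. It shifts $u/\sigma$ by a smooth function that equals $f_Y$ on $\Sigma$.

By \eqref{eq:coupling}, the shift of $Z$ equals $f_\infty+f_+$ on $\Sigma$. By Lemma~\ref{lem:chaos}(iii), $\tilde\Lambda$ is multiplied by $e^{\gamma(f_\infty+f_+)}$. Absorbing the shift of $Z$ into $\phi$ in \eqref{eq:law}, we obtain
\[
 \E\Bigl[\mathcal E;\ \max_{\Omega_t}(Z+\phi)\leq b_t\Bigr]\longrightarrow
 \E\bigl[\mathcal E\exp\bigl(-\tilde\Lambda(e^{\gamma\phi})\bigr)\bigr].
\]
The variables $\mathcal E$ span a dense subspace of $L^2(\sigma(W,B,G_\pm))$. So $(Z-b_t)|_{\Omega_t}$ converges jointly with $(W,B,G_\pm)$, and conditionally on these the limit is Poisson with control $\tilde\Lambda$. Subtracting $G_-$ turns the control into $\Lambda_u$. Proposition~\ref{prop:height}(i) allows us to replace $\Omega_t$ by $U_t$.

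\emph{Conclusion.} In particular,
\[
 \one\Bigl\{\max_{\Omega_t}(u/\sigma+\phi)\leq b_t\Bigr\}\longrightarrow\exp\bigl(-\Lambda_u(e^{\gamma\phi})\bigr)\qquad\text{weakly in }L^2 .
\]
For small $t$ the left side is a function of $u|_{\{0<H<\delta\}}$. Hence so is the limit, and so is $\Lambda_u$. Two sets of auxiliary choices give centrings whose difference is bounded, and so converges along a sequence. The last display then shows that the two measures are deterministically proportional.

Finiteness and full support come from Lemma~\ref{lem:chaos}. The absence of atoms comes from Theorem~\ref{thm:liouville}, since $c_*>0$. This proves (i) and (ii). The limit field almost surely has a unique maximiser, so (iii) follows by continuous mapping.
\end{proof}

\section{The Circle: A Finite Interface}\label{sec:circle}

When $d=1$ the interface has finitely many points. The coarse field at these points is then left as the dominant fluctuation.

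\begin{theorem}[The one-dimensional case]\label{thm:circle}
Let $d=1$, assume \eqref{eq:T}, and write $\Sigma=\{p_1,\dots,p_N\}$. As $t\downarrow0$,
\[
 \frac{\sigma^{-1}\max_{U_t}u-\ell(t)+2\sqrt2\log(1/t)}{\sqrt{2\log(1/t)}}
 \ \Longrightarrow\ \max(\zeta_1,\dots,\zeta_N),
\]
where the $\zeta_i$ are independent standard normal variables.
\end{theorem}

\begin{proof}
The derivations of \eqref{eq:split}, \eqref{eq:layer} and \eqref{eq:sandwich} do not use $d\geq2$. We show that
\begin{equation}\label{eq:circle}
 \max_{\Omega_t}X=\ell(t)-\beta L+\max_iB_L(p_i)+O_{\PP}(1).
\end{equation}
Near $p_i$, the layer $\{h_j\leq H\leq h_{j+1}\}$ is an interval of length $O(e^{-L})$, at distance $O((1+j+1/t)e^{-L})$ from $p_i$. Let $p_i(t)$ be the point of $\{H=t\}$ near $p_i$; the layer is within $C(1+j)e^{-L}$ of it. In \eqref{eq:circle} and below, $B_L(p_i)$ stands for the value $B_L(p_i(t))$ at this nearby point.

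The supremum of $B_L-B_L(p_i)$ over the layer has Gaussian tails with variance parameter $C\log(2+j)$. The marks in \eqref{eq:layer} have exponential tails. A union bound over $j$, using the term $-j/2$ in \eqref{eq:layer}, gives the upper bound in \eqref{eq:circle}.

For the lower bound, fix $J$. Choose $J$ intervals of radius $e^{-L}$ in $\Omega_t$, separated by $e^{-L}$ and within $CJe^{-L}$ of $p_i(t)$. The restrictions of $X^{(L)}$ to them are independent. By Lemma~\ref{lem:cell}(ii), with probability at least $1-(1-c)^J$ one of them reaches $\ell(t)-CJ$. The oscillation of $B_L$ within $CJe^{-L}$ of $p_i(t)$ is tight. Since $J$ is arbitrary, \eqref{eq:split} gives \eqref{eq:circle}.

The variables $B_L(p_i(t))$ have variance $L$ and bounded mutual covariances. So the asserted limit holds with $\max_{\Omega_t}X$ in place of $\sigma^{-1}\max_{U_t}u$. Take $\epsilon=1$ and $\phi=0$ in \eqref{eq:sandwich}. The terms $G_\pm$, $e_\pm\zeta$ and $(A_\pm-1)\max_{\Omega_t}X$ are $O_{\PP}(1)$, so the limit holds for $\sigma^{-1}\max_{\Omega_t}u$. Proposition~\ref{prop:height}(i) completes the proof.
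\end{proof}

\section{Conclusion}

We have described the blow-up of a variable-order Mat\'ern field at a transversal crossing of its existence threshold. At level $H=t$ the standard deviation is of order $t^{-1/2}$, while the maximum is of order $1/t$. For $d\geq2$ the maximum nevertheless fluctuates only by $O(1)$. Its position is asymptotically sampled from a critical chaos on the interface, and the weight $|\nabla m|^{-\theta}$ favours the places where the order changes slowly.

Two questions are left open. We have not shown that the bounded term in \eqref{eq:centring} converges. We have also not treated order functions with critical points on $\Sigma$, for which the covering estimates of Section~\ref{sec:height} change.

\appendix
\section{Martingale and Barrier Estimates}

One observation is used twice. Suppose that $M_s(x)$ is a square-integrable martingale built from the path $B_\cdot(x)$ alone, and let $r=\log_+(1/|x-y|)$. The increments of $B$ at $x$ and $y$ after time $r$ are independent, so
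\begin{equation}\label{eq:second}
 \E M_s(x)M_s(y)=\E M_{s\wedge r}(x)M_{s\wedge r}(y)
 \leq\tfrac12\bigl(\E M_r(x)^2+\E M_r(y)^2\bigr).
\end{equation}

\subsection{The maximum over one cell}

\begin{lemma}[One cell]\label{lem:cell}
Let $d\geq1$, $A>0$ and $0<\beta'<\beta$. There are $c,C>0$ such that the following hold for all sufficiently small $h$.
\begin{enumerate}
\item[(i)] Let $Z$ be a continuous centred Gaussian field on a subset of a cube of side $\delta$. Suppose that $0<\Var Z\leq\frac1{2h}+A$ and
$1-\Corr(Z(x),Z(y))\leq(1+Ah)(|x-y|/\delta)^{2h}$.
Then $\PP(\sup Z>\ell(h)+z)\leq Ce^{-\beta'z}$ for $z\geq0$.
\item[(ii)] If $h\leq H\leq h+Ah^2$ on a closed ball $Q$ of radius $e^{-T}\leq1/4$, then $\PP(\max_QX^{(T)}\geq\ell(h)-C)\geq c$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A martingale.} The largest zero $z_N$ of the Hermite polynomial $\mathsf H_N$ satisfies
\[
 z_N=(2N+1)^{1/2}-2^{-1/3}\mathsf a\,(2N+1)^{-1/6}+O(N^{-5/6});
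\]
see \cite[\S18.16(v)]{dlmf}. Take an integer $N=d/h+O(1)$. Then $y_0:=z_N/\sqrt h=\ell(h)+O(1)$, and $b:=hy_0\to\beta$.

Let $w(z)$ be the multiple of $e^{-h(y_0+z)^2/2}\,\mathsf H_N(\sqrt h\,(y_0+z))$ with $w'(0)=1$. It vanishes at $0$, is positive on $(0,\infty)$, and solves
\[
 w''=qw,\qquad q(z)=h^2(y_0+z)^2-(2N+1)h\geq-Ch^{2/3}\quad(z\geq0).
\]
The function $q$ is increasing. So $w$ is first concave, and then convex and decreasing to zero. Hence $w(z)\leq z$. This gives $w''\geq-Ch^{2/3}z$, and so $w(z)\geq z/2$ on $[0,z_*]$, where $z_*=ch^{-1/3}$.

Put $\psi(z)=e^{-bz-hz^2/2}w(z)$. Then $\psi(z)\leq ze^{-bz}$, $\psi(1)\geq c$, and
\[
 \tfrac12\psi''+(b+hz)\psi'+(N+1)h\,\psi=0 .
\]
For a Brownian motion $\mathsf B$ and $z>0$, let
\begin{equation}\label{eq:OU}
 V_s=e^{hs}\Bigl(y_0+z-\int_0^se^{-hr}\,d\mathsf B_r\Bigr)-y_0 .
\end{equation}
Then $V_0=z$ and $dV=(b+hV)\,ds-d\mathsf B$. Let $\tau_y$ be the hitting time of $y$. By It\^o's formula,
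\[
 M_s=e^{(N+1)hs}\,\psi(V_s)\,\one\{\tau_0>s\}
\]
is a martingale.

\emph{Proof of \textup{(i)}.} Choose $N+1=\lceil d/h\rceil$. For $z>1$, optional stopping gives
\begin{equation}\label{eq:hit}
 \E[e^{d\tau_1};\tau_1<\infty]\leq\psi(z)/\psi(1)\leq Cze^{-bz}.
\end{equation}
After splitting into boundedly many cubes and rescaling, we may assume that the cube has diameter $1$ and that $1-\Corr\leq|x-y|^{2h}$. Let $Q_i(x)$ be the dyadic subcube of generation $i$ containing $x$. With independent Brownian motions attached to the subcubes, put
\[
 \mathsf T(x)=\sum_{i\geq1}\int_{(i-1)\log2}^{i\log2}e^{-hs}\,d\mathsf B_s^{Q_i(x)} .
\]
This field has variance $1/(2h)$. If $i$ is the last generation shared by $x$ and $y$, its correlation is $1-2^{-2hi}\leq1-|x-y|^{2h}$. Apply Slepian's inequality to the normalised fields on an arbitrary finite set. For $y>0$ it gives
\[
 \PP(\max Z>y)\leq\PP\bigl(\max\mathsf T>y/(1+Ah)\bigr).
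\]
If $\mathsf T(x)>y_0+z$, the process \eqref{eq:OU} along the branch of $x$ hits $1$. There are $2^{di}$ branches up to time $i\log2$. So the probability that some branch hits $1$ is at most $2^d\,\E[e^{d\tau_1};\tau_1<\infty]$. Since $h\ell(h)=O(1)$, \eqref{eq:hit} proves (i).

\emph{Proof of \textup{(ii)}.} Choose one integer $N=d/h+O(1)$ such that $(N+1)H\leq d-h$ on $Q$. For $x\in Q$, form $V_s(x)$ and $M_s(x)$ with $H(x)$ in place of $h$, with $z=1$, and with $\mathsf B=B_{T+\cdot}(x)-B_T(x)$. The average $\bar M_s=|Q|^{-1}\int_QM_s(x)\,dx$ is a nonnegative martingale with mean at least $c$. By \eqref{eq:second}, rescaled by $e^T$,
\begin{equation}\label{eq:L2}
 \E\bar M_s^2\leq C+C\sup_x\int_0^\infty e^{-dr}\,\E M_r(x)^2\,dr
 \leq C+C\sup_x\int_0^\infty e^{-hr}\,\E^*\psi(V_r)\,dr .
\end{equation}
Here $\PP^*$ has density $M_r/M_0$ up to time $r$. Under it, $V$ is a diffusion on $(0,\infty)$ with generator $\mathcal AF=(w^2F')'/(2w^2)$.

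To bound the last integral, let
\[
 \bar\psi=\frac{\int_0^{z_*}w^2\psi}{\int_0^{z_*}w^2}\leq Ch,\qquad
 I(z)=\int_0^{z\wedge z_*}w^2(\psi-\bar\psi),\qquad
 F(z)=2\int_z^\infty\frac{I}{w^2}.
\]
The function $I$ vanishes beyond $z_*$, and $|I(z)|\leq C(z^3\wedge1)$. So $F$ is $C^1$ and piecewise $C^2$, with $|F|+|F'|\leq C$. Moreover $\mathcal AF=-(\psi-\bar\psi)\one_{(0,z_*)}$. Since $\psi\leq Ch$ beyond $z_*$, we have $\psi\leq Ch-\mathcal AF$. Dynkin's formula gives $\int_0^R\E^*\psi(V_r)\,dr\leq C(1+hR)$ for all $R$. Hence \eqref{eq:L2} is bounded uniformly in $h$ and $s$.

It follows that $\PP(\bar M_\infty>0)\geq c$. On that event, for all large $s$ there is $x_s\in Q$ with $M_s(x_s)\geq\bar M_\infty/2$. The bound $\psi(z)\leq ze^{-bz}$ then forces $0<V_s(x_s)=O(s)$. By \eqref{eq:OU}, the stochastic integral at $x_s$ is $y_0(x_s)+1+o(1)$. These integrals converge to $X^{(T)}$ uniformly on $Q$, and $y_0\geq\ell(h)-C$ on $Q$. This proves (ii).
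\end{proof}

\subsection{Marked maxima near a hypersurface}

Identify $\TT^d$ with $[0,1)^d$. Given $s\geq0$, use nested grids whose cubes of generation $i$ have side $2^{-i}e^{-s}$.

\begin{lemma}[Marked maxima]\label{lem:marked}
Let $n\geq1$, $A>0$, $\beta'>\gamma$, $T\geq s+1$ and $J=\lceil(T-s)/\log2\rceil$. Suppose that $V\subseteq\TT^d$ meets at most $A2^{ni}$ cubes of generation $i$, for $0\leq i\leq J$. Let the cubes $Q$ of generation $J$ carry marks $\eta_Q$, jointly independent of $\calF_T$, with $\PP(\eta_Q>y)\leq Ae^{-\beta'y}$ for $y\geq0$. Then for $z\geq0$,
\[
 \PP\Bigl(\max_Q\sup_{Q\cap V}(B_T-B_s+\eta_Q)>\omega_{T-s}+z\Bigr)\leq C(1+z)e^{-\gamma z},
\]
where $C$ depends only on $d,\rho,A,\beta'$.
\end{lemma}

\begin{proof}
\emph{Reduction to a tree.} Rescale so that $s=0$. Attach independent $N(0,\log2)$ variables to the cubes of generations $1,\dots,J$. Let $\mathsf T_Q$ be their sum along the branch ending at $Q$. With further independent standard normal variables, put
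\[
 O_Q(x)=A'\sum_{l=1}^d\bigl(\zeta_{Q,l}\cos(2^Jx_l)+\zeta'_{Q,l}\sin(2^Jx_l)\bigr),\qquad x\in Q .
\]
Within a cube of generation $J$, $\E(B_T(x)-B_T(y))^2\leq C4^J|x-y|^2$. For points in different such cubes it is at most $2(J-i)\log2+C$, where $i$ is their last common generation, or $0$ if there is none. For large $A'$, the increments of $\mathsf T_Q+O_Q$ therefore have larger variance than those of $B_T$.

Equalise the variances by adding one independent normal variable to $B_T$; it is nonnegative with probability $1/2$. Apply Slepian's inequality conditionally on the marks. It remains to bound $\PP(\max_Q(\mathsf T_Q+\eta_Q')>\omega_T+z)$, where $\eta_Q'=\eta_Q+\sup O_Q$ has tail at most $Ce^{-\beta'y}$.

\emph{Ballot estimates.} Let $(R_i)$ be a random walk from $0$ with $N(0,\log2)$ steps. For $a\geq0$ it satisfies the classical bound $\PP(\min_{i\leq j}R_i\geq-a)\leq C(1+a)(1+j)^{-1/2}$. Apply this to the first third of the walk and to the reversed last third, and bound the density of the middle increment. This gives
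\[
 \PP\Bigl(\max_{i\leq j}R_i\leq0,\ R_j\geq-a\Bigr)\leq C(1+a)^2(1+j)^{-3/2}.
\]
Let $k_0=3/(2\gamma)$. Decomposing at the time $\tau$ of the minimum, and reversing the first part, we get
\begin{equation}\label{eq:ballot}
 \PP\bigl(R_i\geq-a-k_0\log(1+i),\ i\leq j\bigr)
 \leq C\sum_{\tau=0}^j\frac{(1+a+\log(1+\tau))^2}{(1+\tau)^{3/2}(1+j-\tau)^{1/2}}
 \leq\frac{C(1+a)^2}{\sqrt{1+j}} .
\end{equation}
Use the barrier $f_j=-z+k_0\log\frac{J+1}{J+1-j}$. It satisfies $f_j\geq-z$ and $f_j-f_{j-i}\leq k_0\log(1+i)$. Split into thirds again, now using \eqref{eq:ballot} on the reversed last third. For $1\leq j\leq J$ and $y\in\ZZ$,
\begin{equation}\label{eq:ballot2}
 \PP\bigl(R_i\geq f_i\text{ for }i<j,\ R_j-f_j\in[y,y+1)\bigr)\leq C(1+z)(1+|y|)^2j^{-3/2}.
\end{equation}

\emph{First moment.} Along a branch consider the walk $\gamma i\log2-\mathsf T_i$, where $\mathsf T_i$ is the partial sum. Make it centred by an exponential change of measure, using $\gamma^2=2n$. The expected number of cubes of generation $j$ that meet $V$ and whose walk satisfies the event in \eqref{eq:ballot2} is then at most
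\[
 Ce^{\gamma(f_j+y)}\frac{(1+z)(1+|y|)^2}{j^{3/2}}
 =C(1+z)e^{-\gamma z}\,(1+|y|)^2e^{\gamma y}\Bigl(\frac1j+\frac1{J+1-j}\Bigr)^{3/2}.
\]
Summing over $j$ and $y<0$ bounds the probability that some branch crosses the barrier by $C(1+z)e^{-\gamma z}$. A branch that never crosses it corresponds to $j=J$ and some $y\geq0$. It can produce an exceedance only if $\eta_Q'\geq y-C$. This independent event has probability at most $Ce^{-\beta'y}$, and the sum over $y$ converges because $\beta'>\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chaos}}\label{app:chaos}

\begin{proof}
(i) Stop when $\max_\Sigma B_s$ first reaches $y$, and follow the Brownian motion at a maximiser. This gives $\PP(\sup_{s\leq j}\max_\Sigma B_s\geq y)\leq2\PP(\max_\Sigma B_j\geq y)$. Take $y=\gamma(j-1)+a-1$ and use Lemma~\ref{lem:marked} with zero marks:
\[
 \PP(\calG_a^c)\leq C\sum_{j\geq1}(1+a+\log j)\,j^{-3/2}e^{-\gamma a}\leq C(1+a)e^{-\gamma a}.
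\]

(ii) The density $M_s(x)$ of $D_s^a$ is a martingale with mean $a$. Brownian motion killed at $0$ has Green function $2(a\wedge y)$. So by Girsanov's theorem,
\[
 \int_0^\infty e^{-nr}\,\E M_r(x)^2\,dr=e^{\gamma a}\int_0^\infty2(a\wedge y)\,y^2e^{-\gamma y}\,dy\leq Ce^{\gamma a}.
\]
Also $(S\otimes S)(|x-y|\leq e^{-r})\leq Ce^{-nr}$. Hence \eqref{eq:second} yields
\begin{equation}\label{eq:DL2}
 \sup_s\E D_s^a(\Sigma)^2\leq Ce^{\gamma a}.
\end{equation}
Martingale convergence gives the weak limit $D^a$, which increases with $a$. It gives the conditional expectation identity for continuous $f$, and hence for bounded Borel $f$.

By Girsanov's theorem, $\E[\Xi_s(\Sigma);\calG_a]\leq Cas^{-1/2}$. By (i), the nonnegative martingale $\Xi_s(\Sigma)$ therefore tends to $0$ almost surely. On $\calG_a$ we have $(\gamma s-B_s)\Xi_s=D_s^a-a\,\Xi_s$, which completes (ii).

(iii) On $\calG_a$ the shifted approximation is $e^{\gamma f_s}(D_s^a-(a+f_s)\Xi_s)$, and this tends to $e^{\gamma f_\infty}\mu$. The same computation shows that $\mu^{(s)}$ is the limit measure built from $(B_{s+r}-B_s)_{r\geq0}$. So for a nonempty relatively open $O\subseteq\Sigma$, the event $\{\mu(O)>0\}$ is a tail event. It has positive probability because $\E D^a(O)>0$, and hence probability one.

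(iv) The field $(B_{s+r}-B_s)_{r\geq0}$ is of the same type as $B$, with $\rho(e^s\cdot)$ in place of $\rho$. So we may take $s=0$. By (ii), \eqref{eq:DL2} and $y-y^2/2\leq1-e^{-y}\leq y$,
\[
 aS(f)e^{-\gamma z}-C\|f\|_\infty^2e^{\gamma a-2\gamma z}
 \leq1-\E\exp\bigl(-e^{-\gamma z}\mu(f)\bigr)
 \leq aS(f)e^{-\gamma z}+\PP(\calG_a^c).
\]
Take $a=(1-\epsilon)z$ on the left and $a=(1+\epsilon)z$ on the right. Let $z\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

\end{document}
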